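\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Mark}{\mathsf{Mark}}
\newcommand{\FO}{\mathcal{F}_\gamma}
\newcommand{\PO}{\mathcal{P}_\gamma}

\title{General Agents Contain World Models, even without Disjunctive Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The theorem that general agents contain world models \cite{richens} is proved by making the agent bet: it receives a disjunction of tasks, and its first action reveals which one it expects to be easier. In \cite{cifuentes} the number of disjuncts, called the \textit{width} of the goal, was brought down to two. This leaves open whether an agent that only carries out single sequences of instructions has to know its environment.

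We show that it does. Goals of width one determine every finite communicating environment in which some action can lead to two different new states. If the nonzero transition probabilities are bounded below, a stochastic agent with small constant regret on such goals of depth $n$ yields a model with error $O(\log^2 n/n)$, which is optimal up to the logarithms. The same rate holds under arbitrary partial observability when all transitions are possible. Some condition on the environment is needed: with two states and two actions, an optimal agent for width one may carry no information about the dynamics.
\end{abstract}

\section{Introduction}

Does an agent that performs long tasks well have to know how its environment evolves? Richens et al.~\cite{richens} gave a positive answer by recovering the transition probabilities from any deterministic policy that is almost optimal on a family of temporal goals. Cifuentes~\cite{cifuentes} extended this to stochastic agents and partially observable worlds. Later work treats average regret~\cite{nayebi}, partial models~\cite{khetarpal,lu} and goals phrased in terms of observations~\cite{goyal}.

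These proofs share one device. The agent receives a goal of the form ``either start with action $a$ and do this, or start with action $b$ and do that'', so that it has to answer a multiple-choice question about the world. One may therefore suspect that the world model is forced by the questions, and that an agent which only executes tasks could do without it. The notion of width from~\cite{cifuentes} makes this suspicion precise. Width two is enough to pose a bet, and it was shown there to force a world model. Width one leaves only a list of subgoals to be met in order, and we are not aware of any recovery theorem for it.

In this work we prove such theorems. Call an environment \textit{branching} if some action, at some state, can lead to two different states other than the current one.

\begin{itemize}
\item An agent that is optimal on goals of width one determines any branching environment exactly (Theorem~\ref{teo:exact}). If it acts only on the current state and the remaining goal, it is enough that it attains a fixed positive fraction of the optimal success probability.
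\item A stochastic, history-dependent agent with small constant regret on goals of width one and depth $n$ determines the environment up to error $O(\log^2 n/n)$. For optimal agents the error is $e^{-\Omega(\sqrt n)}$. The constants depend on a lower bound for the nonzero transition probabilities. When all transitions are possible this holds for every observation kernel, and the agent only has to compete with the action sequences $aaa\ldots$ and $abab\ldots$ (Theorem~\ref{teo:rate}).
\item With two states and two actions, width one can reveal nothing, although width two reveals everything (Theorem~\ref{teo:two}).
\end{itemize}

There are three obstacles. First, a list of subgoals has no explicit alternatives. We observe that it can be read backwards as a program acting on a table of success probabilities, and we use such programs to offer the agent an optional shortcut. Second, the agent's choice compares two unknown quantities, and there is no known probability to measure them against. We build a scale out of the dynamics and show that it calibrates itself. Third, one wrong choice costs very little, so the choice has to be repeated, and meanwhile the agent could learn the world from its own history. We design the goals so that losses accumulate faster than information.

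Section~\ref{sec:def} fixes the framework and Section~\ref{sec:prev} recalls what is known. Our theorems are stated and proved in Section~\ref{sec:new}, and Section~\ref{sec:conclu} discusses what remains open.

\section{Basic definitions}\label{sec:def}

We use the framework of \cite{richens,cifuentes}. Fix finite sets $\states$ and $\actions$ of states and actions, each with at least two elements.

\begin{definition}
A \textbf{controlled Markov decision process} (cMDP), or \textbf{world}, is given by a stochastic kernel $P(t|s,a)$. A transition is \textbf{possible} if it has positive probability, and the set of possible transitions is the \textbf{support} of $P$. All worlds are assumed to be \textbf{communicating}: possible transitions lead from every state to every other. A world is \textbf{branching} if there are an action $a$ and three distinct states $s,t_1,t_2$ with $P(t_1|s,a)>0$ and $P(t_2|s,a)>0$.
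\end{definition}

We write $\|P-P'\|$ for the largest absolute difference between corresponding probabilities. A pair $(s,a)$ is \textbf{idle} if $P(s|s,a)=1$. Otherwise its \textbf{jump distribution} is
\[
J(t|s,a)=\frac{P(t|s,a)}{1-P(s|s,a)},\qquad t\neq s.
\]
A \textbf{walk} is a sequence $w=u_0c_0u_1\ldots c_{k-1}u_k$ of states and actions with $k\geq1$ and $u_i\neq u_{i+1}$. Its probability is $P(w)=\prod_i P(u_{i+1}|u_i,c_i)$.

\begin{definition}
A \textbf{basic goal} is one of $\top[V]$, $\bigcirc[V]$, $\Diamond[V]$, with $V\subseteq\states\times\actions$. A \textbf{sequential goal} of \textbf{depth} $n$ is a list $\langle\varphi_1,\ldots,\varphi_n\rangle$ of basic goals. A history $s_0a_0s_1a_1\ldots$ satisfies it if $(s_i,a_i)\in V$ and $s_ia_i\ldots$ satisfies $\langle\varphi_2,\ldots,\varphi_n\rangle$, where
\[
i=\begin{cases}0&\varphi_1=\top[V]\\ 1&\varphi_1=\bigcirc[V]\\ \min\{j\geq0:(s_j,a_j)\in V\}&\varphi_1=\Diamond[V]\end{cases}
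\]
and the minimum is required to exist. The empty list is always satisfied. A \textbf{goal} of \textbf{width} $k$ is a disjunction of $k$ sequential goals, and its depth is the largest of theirs.
\end{definition}

Let $\Psi_n$ be the set of goals of depth at most $n$, and $\Psi_{n,k}$ the subset of those with width at most $k$. Thus $\Psi_{n,1}$ consists of sequential goals.

A sequential goal can be checked while the history is produced. Each state-action pair discharges basic goals from the left, possibly many of them, until one is violated, none is left, or one has to wait for the next pair. In the last case the \textbf{remaining goal} is the rest of the list, with a leading $\bigcirc[V]$ replaced by $\top[V]$, or deleted if $V=\states\times\actions$.

A \textbf{policy} maps finite histories to distributions over actions. An \textbf{agent} $\pi$ has a policy $\pi_\psi$ for each goal $\psi$. We call it \textbf{memoryless} if, for sequential $\psi$, the policy $\pi_\psi$ depends only on the current state and the remaining goal. Agents based on goal progression, such as those of~\cite{vaezipoor}, have this form.

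\begin{definition}
An agent is \textbf{$\delta$-optimal} for a set of goals $\Phi$ if, for all $\psi\in\Phi$ and all initial states $s$,
\[
\Pr(\psi|\pi_\psi,s)\geq(1-\delta)\sup_{\sigma}\Pr(\psi|\sigma,s),
\]
where $\sigma$ ranges over policies. It is \textbf{optimal} if this holds with $\delta=0$.
\end{definition}

In a \textbf{partially observable} cMDP each state emits an observation according to some kernel, and policies see only observations and actions. As in~\cite{cifuentes}, goals still refer to the real states. In this case we require $\delta$-optimality only from one known initial state $s_0$. Averaging over the observations turns $\pi$ into a stochastic agent $\bar\pi$ on real histories, which depends on the observation kernel but not on $P$. Querying the agent means querying $\bar\pi$, that is, the agent together with its sensors.

\section{Previous results}\label{sec:prev}

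The following two theorems are the starting point of this work. Our proofs do not use them.

\begin{theorem}[\cite{richens}]
In a fully observable cMDP, a deterministic agent that is $\delta$-optimal for $\Psi_n$, with $\delta<1$ and $n>1$, determines each transition probability $p$ up to error $\sqrt{2p(1-p)/((n-1)(1-\delta))}$.
\end{theorem}

\begin{theorem}[\cite{cifuentes}]\label{teo:cif}
Fix $\delta<\frac12$. An agent that is $\delta$-optimal for $\Psi_{2n+1}$ determines $P$ up to error $O(1/\sqrt n)$, even if it is stochastic and the cMDP is partially observable. In a fully observable cMDP, a deterministic agent that is $\delta$-optimal for $\Psi_{6n+1,2}$ determines $P$ up to error $O(\log n/n)$.
\end{theorem}

The result for width two lets the agent choose between two sequential goals with success probabilities $p^i$ and $(1-p)^j$, and so estimates $\log(1-p)/\log p$. We borrow the idea of comparing powers to obtain a ratio of logarithms. The refinements in \cite{nayebi,khetarpal,lu,goyal} also offer explicit alternatives. On the negative side, it is shown in \cite{richens} that single goals of the form $\bigcirc[V]$ do not force a world model.

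A separate line of work replaces goals with rewards. It studies the information in one optimal policy~\cite{harwood}, and recovery from $Q$-values~\cite{letcher} or from the optimal actions for families of rewards~\cite{batra}. Recovery there has real-valued rewards or values at its disposal. Here a goal contains no numbers, and we only see how the agent acts.

\section{New results}\label{sec:new}

\subsection{Sequential goals as programs}

For a sequential goal $\psi$, let $Q_\psi(s,a)$ be the largest probability of satisfying $\psi$, under full observability, when the history starts with $(s,a)$. We call $Q_\psi$ the \textbf{table} of $\psi$ and write $v_\psi(s)=\max_aQ_\psi(s,a)$. An action attaining this maximum is a \textbf{best action}.

Satisfying $\psi$ is a finite reachability problem on pairs formed by a state and a remaining goal, so the standard facts apply \cite[Section 10.6]{baier}. The values are the least nonnegative solution of the Bellman equations, and a deterministic memoryless policy attains them. A memoryless policy that uses only best actions is optimal if it can succeed whenever the value is positive: the value is then a martingale, and almost surely the goal is completed or the value becomes zero. In particular, choosing uniformly among the best actions is optimal.

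The empty goal has the all-ones table. Prepending a basic goal changes the table in one of the following ways, where $U\subseteq\states\times\actions$.

\begin{itemize}
\item $\Zero(U)$ prepends $\top[U^c]$. It sets the entries in $U$ to zero.
\item $\Solve(U)$ prepends $\Diamond[U^c]$. It keeps the entries outside $U$. Those in $U$ become the least nonnegative solution of $Q(s,a)=\sum_tP(t|s,a)v(t)$, where $v$ refers to the new table.
\item $\Step$ prepends $\bigcirc[\states\times\actions]$. Each entry becomes $\sum_tP(t|s,a)v(t)$, where $v$ refers to the old table.
\end{itemize}

Prepending $\bigcirc[V]$ amounts to $\Zero(V^c)$ followed by $\Step$. When the argument of an operation is a state or a set of states, we mean all the pairs at those states. A \textbf{program} is a sequence of operations applied to the all-ones table. A program of length $L$ is therefore a sequential goal of depth $L$, read from right to left. Every operation commutes with multiplying the table by a positive constant.

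We will often solve for a single pair $(s,c)$. Let $z$ be the largest of the other entries at $s$. If $(s,c)$ is idle, the new entry is $z$. Otherwise it solves $q=\ell\max(q,z)+(1-\ell)y$, which gives
\begin{equation}\label{eq:single}
Q(s,c)=y+\ell\,(z-y)^+,\qquad\text{where } \ell=P(s|s,c),\quad y=\sum_{t\neq s}J(t|s,c)v(t).
\end{equation}

We will run the same program in two worlds $P$ and $P'$, marking the quantities of the second with primes.

\begin{definition}
A program is a \textbf{conflict} with \textbf{gap} $g>0$ for $P$ and $P'$ if it ends by zeroing all entries except two, $(r,a)$ and $(r,b)$, and, up to exchanging the worlds,
\[
Q(r,b)\leq(1-g)Q(r,a),\qquad Q'(r,a)\leq(1-g)Q'(r,b),\qquad Q(r,a),\,Q'(r,b)>0.
\]
\end{definition}

If a program orders two entries of one state strictly and in opposite ways in the two worlds, one more $\Zero$ turns it into a conflict.

\begin{example}
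\normalfont
Let $\states=\{r,s,t\}$ and $\actions=\{a,b\}$, and suppose the next state is always drawn from a distribution $\mu$. The program $\Zero(t)$, $\Solve(r,b)$, $\Solve(t)$, $\Zero(s)$, $\Solve(r,a)$ is the goal
\[
\langle\,\Diamond[\{(r,a)\}^c],\ \top[\states\neq s],\ \Diamond[\states\neq t],\ \Diamond[\{(r,b)\}^c],\ \top[\states\neq t]\,\rangle.
\]
At $r$, action $b$ is a shortcut. It discharges three basic goals at once, and then the next state has to differ from $t$. By repeating $a$ instead, the agent succeeds if it leaves $r$ through $t$. So it must compare $1-\mu(t)$ with $\mu(t)/(\mu(s)+\mu(t))$. The shortcut is better for $\mu=(\frac13,\frac13,\frac13)$ and worse for $\mu'=(\frac13,\frac16,\frac12)$.
\end{example}

\begin{lemma}\label{lem:conflict}
Suppose two fully observable worlds have a conflict of length $L$ and gap $g$. If an agent is $\delta$-optimal for $\Psi_{L,1}$ in both, then $\delta\geq g/2$. If a memoryless agent is $\delta$-optimal for $\Psi_{N(L+2),1}$ in both, then $1-\delta\leq(1-g/2)^N$.
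\end{lemma}

\begin{proof}
Start at $r$, and let $p_a,p_b$ be the probabilities of taking $a$ and $b$ first. The agent attains at most the fractions $p_a+(1-g)p_b$ and $(1-g)p_a+p_b$ of the optimum in the two worlds. Their sum is at most $2-g$, which proves the first claim.

Now append $\Solve(\states\setminus\{r\})$ and $\Step$, which make all entries equal to $v(r)$, and repeat the resulting program $N$ times. The optimum is $v(r)^N$. A successful history begins each copy of the conflict at $r$, and for each copy a memoryless agent uses a fixed distribution there. So the fraction of the optimum that it attains in each world is at most a product of $N$ factors as above. The two factors belonging to one copy have product at most $(1-g/2)^2$.
\end{proof}

\subsection{Exact recovery of branching environments}

\begin{theorem}\label{teo:exact}
A branching world $P$ has a conflict with every world $P'\neq P$. Hence, under full observability, an agent that is optimal for all sequential goals in $P$ has this property in no other world. The same holds for a memoryless, possibly stochastic agent that is $\delta$-optimal for all sequential goals, for any $\delta<1$.
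\end{theorem}

The proof needs two lemmas. The first one writes the probability of a walk into the table.

\begin{lemma}\label{lem:mark}
For each walk $w=u_0c_0\ldots u_k$ there is a sequence $\Mark(w)$ of $3k+1$ operations, each acting on a single state of $w$, with the following effect in every world. Suppose $v\equiv T$ and all entries at the states of $w$ equal $T$. Then afterwards $Q(u_0,c_0)=T(1-P(w))$, the other entries at $u_0$ are zero, and the rest of the table is as before.
\end{lemma}

\begin{proof}
Apply $\Zero(u_k)$. Then, for $i=k-1,\ldots,0$, apply $\Solve(u_i,c_i)$ and $\Solve(u_{i+1})$, and zero the entries at $u_i$ other than $(u_i,c_i)$.

Before round $i$ the table differs from the initial one only at $u_{i+1}$, where $v=T(1-d)$ and $d$ is the probability of the part of $w$ from $u_{i+1}$ on. Some other entry at $u_i$ equals $T$, so by Eq.~\eqref{eq:single} the first operation gives $Q(u_i,c_i)=T(1-P(u_{i+1}|u_i,c_i)\,d)$. This is also true if the pair is idle. We still have $v=T$ outside $u_{i+1}$, and some action leaves $u_{i+1}$, so the second operation restores all entries at $u_{i+1}$ to $T$. The third completes the round.
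\end{proof}

\begin{lemma}\label{lem:idle}
If $|\states|\geq3$ and two worlds do not have the same idle pairs, they have a conflict.
\end{lemma}

\begin{proof}
By symmetry, assume that for some state $r$ the set $I$ of actions that are idle at $r$ in $P'$ but not in $P$ is nonempty. Let $K$ be the set of actions that are not idle at $r$ in $P'$, which is nonempty too.

If some $b\in K$ is idle at $r$ in $P$, run $\Zero(r)$ and $\Step$. For $a\in I$ we get $Q(r,a)>0=Q(r,b)$ and $Q'(r,b)>0=Q'(r,a)$. So we may assume that $I\cup K$ is exactly the set of actions that are not idle at $r$ in $P$.

For $a\in I$ and $b\in K$, our programs will apply $\Zero(r)$ and $\Solve(r,a)$ consecutively, and will end with $\Solve(r,b)$. Let $y_a$ and $y_b$ be the values of $y$ in Eq.~\eqref{eq:single} at these two $\Solve$ operations. Then $Q(r,a)=y_a$ and $Q'(r,a)=0$, so we obtain a conflict if $y_b<y_a$ and $y_b'>0$.

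To \textit{lower} a state $u\neq r$, we apply $\Mark(w)$ to the all-ones table, where $w$ starts at $u$, is possible in $P$, and ends with a step from $r$ by an action of $I$. As $P'(w)=0$, this leaves $v'\equiv1$, while $v(u)<1$ and $v=1$ elsewhere. There are three cases.

\begin{enumerate}
\item Some $a\in I$ and $b\in K$ have different jump distributions in $P$. Lower a state $u$ with $J(u|r,b)>J(u|r,a)$, and run $\Zero(r)$, $\Solve(r,a)$, $\Solve(r,b)$. Then $y_b<y_a$ and $y'_b=1$.
\item All actions of $I\cup K$ have the same jump distribution in $P$, and it charges at least two states. One of them, $u$, has $J'(u|r,b)<1$. Run $\Zero(r)$, $\Solve(r,a)$, $\Zero(u)$, $\Solve(r,b)$. Then $y_b<1=y_a$ and $y_b'>0$.
\item The common jump distribution is concentrated on one state $u$. Since $P$ is communicating and $|\states|\geq3$, some pair $(u,c)$ can lead in $P$ to a state $t\notin\{r,u\}$. Lower $t$ and run $\Zero(r)$, $\Solve(r,a)$, $\Solve(r,b)$. Now $y_a=1$ and $v'\equiv1$. Run $\Solve(u,c)$ and zero the other entries at $u$, so that $v(u)<1$ and still $v'\equiv1$. A last $\Solve(r,b)$ has $y_b<1=y_b'$.\qedhere
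\end{enumerate}
\end{proof}

The remaining conflicts all have the same shape. Fix a state $r$ and actions $a\neq b$, with $(r,a)$ not idle. A \textbf{probe} of value $\theta$ is a program that gives $Q(r,a)=1$, $Q(r,b)=\theta$, and zero in the other entries at $r$. A \textbf{weight} of value $m\in[0,1]$ is a sequence of operations on entries outside $r$, followed by a $\Solve(r,a)$ in which $y=m\,v(r)$. By Eq.~\eqref{eq:single} and induction, a probe followed by weights of values $m_1,\ldots,m_j$ gives $Q(r,b)=\theta$, $v(r)=\max(\theta,m_1\cdots m_j)$ and
\begin{equation}\label{eq:balance}
Q(r,a)=y+\ell\,(\theta-y)^+,\qquad y=m_j\max(\theta,m_1\cdots m_{j-1}),\quad \ell=P(r|r,a)<1.
\end{equation}
In forward time, the agent at $r$ can make $j$ risky round trips, or skip them all by playing $b$ and then succeed with probability $\theta$.

\begin{proof}[Proof of Theorem~\ref{teo:exact}]
The statements about agents follow from the first one and Lemma~\ref{lem:conflict}. Suppose that $P$ and $P'$ have no conflict. We show that $P=P'$. By Lemma~\ref{lem:idle}, they have the same idle pairs.

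Let $(s_*,c_*)$ be a pair that can lead in $P$ to two different states $t_1,t_2\neq s_*$. Suppose $t_1$ is at least as close to $s_*$ as $t_2$ is. Then a shortest possible walk from $t_1$ to $s_*$ avoids $t_2$. So there is a simple cycle $C$ that misses some state and has probability $\rho=P(C)\in(0,1)$. Choose a possible transition $(r,a,u)$ with $r$ outside $C$ and $u$ on $C$, let $C$ start at $u$, and choose $b\neq a$.

\textit{Weights.} For $k\geq1$, run $\Solve(\states\setminus\{r\})$, which sets all entries outside $r$ to $v(r)$, then $\Mark(C^k)$ and $\Solve(r,a)$. In both worlds this is a weight. Its value is
\[
m_k=1-\kappa\rho^k,\qquad\kappa=J(u|r,a)>0,
\]
and likewise $m_k'=1-\kappa'\rho'^k$ with $\kappa',\rho'\in[0,1]$.

\textit{Probes.} If $(r,b)$ is not idle, call a walk $w$ \textit{admissible} if it starts with $(r,b)$, and run $\Mark(w)$, $\Solve(r,a)$. If $(r,b)$ is idle, call $w$ admissible if it starts with $(r,a)$, and run $\Mark(w)$, $\Solve(r,b)$, $\Solve(r,a)$. Either way we get a probe with values $\theta=1-P(w)$ and $\theta'=1-P'(w)$.

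By Eq.~\eqref{eq:balance}, after $j\geq1$ copies of the $k$-th weight, $Q(r,a)-Q(r,b)$ is positive if $m_k^j>\theta$ and negative if $m_k^j<\theta$. As there is no conflict,
\begin{equation}\label{eq:agree}
(m_k^j-\theta)\big((m_k')^j-\theta'\big)\geq0\qquad\text{for all } j,k\geq1\text{ and all admissible walks.}
\end{equation}

We use two particular admissible walks, both ending with a step by $(s_*,c_*)$. The first is possible in $P'$, so its values satisfy $\theta_1>0$ and $\theta_1'<1$. The second is possible in $P$ and ends at a state $t_i$ with $P'(t_i|s_*,c_*)<1$, so $0<\theta_2<1$ and $\theta_2'>0$.

If $\kappa'\rho'=0$, then $(m_1')^j=1>\theta_1'$, while $m_1^j<\theta_1$ for large $j$. This contradicts Eq.~\eqref{eq:agree}. If $\kappa'>0$ and $\rho'=1$, choose $j$ with $(1-\kappa')^j<\theta_2'$ and then $k$ with $m_k^j>\theta_2$, which contradicts it again. Therefore $m_k$ and $m_k'$ both lie in $(0,1)$ and tend to $1$.

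Eq.~\eqref{eq:agree} now says that no positive integer lies strictly between $\log\theta/\log m_k$ and $\log\theta'/\log m_k'$. So these are both infinite, or they differ by at most one. In the second case
\[
\left|\log\theta'-\frac{\log m_k'}{\log m_k}\log\theta\right|\leq|\log m_k'|\longrightarrow0.
\]
The second walk shows that $\log m_k'/\log m_k$ has a finite limit $\nu$, and the first shows that $\nu>0$. Thus $1-P'(w)=(1-P(w))^\nu$ for every admissible walk.

Take an admissible walk $w$ that ends at $u$ and has $\xi=P(w)>0$. The walks $wC^k$ give
\[
1-\xi'\rho'^k=(1-\xi\rho^k)^\nu\qquad\text{for all }k\geq1.
\]
Let $k\to\infty$. The first-order terms give $\rho'=\rho$ and $\xi'=\nu\xi$, and then the second-order terms give $\nu(\nu-1)=0$. Hence $\nu=1$, and $P$ and $P'$ agree on all admissible walks.

Every state $s$ is the end of an admissible walk that is possible in $P$. Extending it by one step shows that $P(t|s,c)=P'(t|s,c)$ for all $c$ and all $t\neq s$. Therefore $P=P'$.
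\end{proof}

Branching was used only to obtain the cycle and the two walks. The same proof separates any world that has a cycle of probability in $(0,1)$ missing some state from every other non-deterministic world. This covers the five-state running example of~\cite{cifuentes}, which is not branching.

\subsection{Stochastic agents, partial observability and rates}

We now bound the depth, and we allow constant regret for agents with arbitrary memory. For $\gamma>0$, consider two classes of environments.
\begin{itemize}
\item $\FO$ consists of the fully observable branching cMDPs whose nonzero transition probabilities are at least $\gamma$. The support is not known in advance.
\item $\PO$ consists of the partially observable cMDPs with $|\states|\geq3$ whose transition probabilities are all at least $\gamma$. The observation kernel is arbitrary.
\end{itemize}
From now on, constants may depend on $|\states|$, $|\actions|$, $\gamma$ and $\delta$, but on nothing else.

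\begin{theorem}\label{teo:rate}
There is $\delta_0=\delta_0(|\states|,|\actions|,\gamma)>0$ such that the following holds for each of the two classes. Let $\pi$ be a possibly stochastic and history-dependent agent that is $\delta$-optimal for $\Psi_{n,1}$, $n\geq2$, in a cMDP of the class with kernel $P$. If $\delta\leq\delta_0$, then the answers of $\pi$ to queries define an estimator $\hat P$ with
\begin{equation}\label{eq:rate}
\|\hat P-P\|=O\left(\frac{\log^2n}{n}\right).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] If $\delta=0$, the error is $O(e^{-c\sqrt n})$ for a constant $c>0$.
\item[(b)] Eq.~\eqref{eq:rate} holds for every $\delta<\frac12$ if the estimator is also given a kernel within distance $\varepsilon_0/2$ of $P$, for a constant $\varepsilon_0>0$ that does not depend on $n$.
\item[(c)] In $\FO$, Eq.~\eqref{eq:rate} holds for every $\delta<1$ if $\pi$ is memoryless.
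\end{enumerate}
\end{theorem}

We will show that two worlds at distance $\varepsilon$ have a short conflict with gap $\Omega(\varepsilon)$. After about $1/\varepsilon$ repetitions of it the agent has lost a constant factor in one of the worlds, whereas it needs about $1/\varepsilon^2$ steps to tell them apart. We begin with a continuity estimate, in the spirit of~\cite{solan}.

\begin{lemma}\label{lem:stable}
Let $P$ and $P'$ have the same support and nonzero probabilities at least $\gamma$, and let $\varepsilon=\|P-P'\|$. After a program of length $L$ the two tables have the same zero entries, and $|\log(Q'/Q)|=O(L\varepsilon)$ on the others. The same holds for the success probabilities of a fixed deterministic memoryless policy.
\end{lemma}

\begin{proof}
We use the forest formula \cite[Chapter 6, Section 3]{fw}. Consider a finite Markov chain with $m$ non-absorbing states, from each of which absorption is possible. Then each absorption probability is a quotient of two fixed polynomials of degree $m$ in the transition probabilities, with nonnegative coefficients.

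Fix a deterministic memoryless policy. Each entry written by $\Solve$ is a linear combination of old entries, and the coefficients are absorption probabilities. Here the pairs from which the wait cannot end are made absorbing with value zero, and they are the same in both worlds. Corresponding transition probabilities differ by a factor of at most $1+\varepsilon/\gamma$, so the coefficients differ by a factor $e^{O(\varepsilon)}$. The same is clear for $\Step$ and $\Zero$. Multiply over the $L$ operations, and maximize over policies to get the claim for tables.
\end{proof}

The next lemma is a quantitative form of the calibration in Theorem~\ref{teo:exact}. It uses weights of geometrically decreasing size as digits, which keeps the program short. Its middle step adapts Hyers' doubling argument for almost additive functions~\cite{hyers}.

\begin{lemma}\label{lem:calibrate}
Suppose we have a probe of value $\theta$ and, for each index $k\geq1$, two weights of length $O(k)$ with values $1-\kappa\rho^k$ and $1-\kappa\rho^k\lambda$. Suppose the same programs have parameters $\theta',\kappa',\rho',\lambda'$ in $P'$. Assume that $\theta,1-\theta,\rho,1-\rho,\kappa,\lambda,1-\ell$ and their primed versions lie between a positive constant and $1$. If $|\theta-\theta'|+|\lambda-\lambda'|\geq\varepsilon$, with $0<\varepsilon\leq1$, then the probe, suitable weights and a final $\Zero$ form a conflict of length $O(\log^2(2/\varepsilon))$ and gap $\Omega(\varepsilon)$.
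\end{lemma}

\begin{proof}
Choose a constant $k_0$ such that every weight of index at least $k_0$ has $m\geq\theta^{1/5}$ and $m'\geq(\theta')^{1/5}$. We use only these weights. Let $m_*=1-\kappa\rho^{k_0}$ and $B=\log(m_*/\theta)$. Both $B$ and $B'$ lie between positive constants. For a list $W$ of weights, let its \textit{cost} be the sum of their indices, and let
\[
x(W)=-\frac1B\sum_{m\in W}\log m,\qquad x'(W)=-\frac1{B'}\sum_{m\in W}\log m',\qquad e(W)=x'(W)-x(W).
\]
A single weight has $x\leq\frac14$.

Fix $0<\eta<\frac1{100}$, and run the probe, then $W$, then the weight $m_*$. In Eq.~\eqref{eq:balance} we have $y=\theta\max(m_*,e^{B(1-x(W))})$. So if $x(W)\leq1-\eta$ then $Q(r,b)\leq(1-\Omega(\eta))Q(r,a)$, and if $x(W)\geq1+\eta$ then $Q(r,a)\leq(1-\Omega(\eta))Q(r,b)$. The same holds in $P'$.

The ratio of consecutive terms of the sequence $-\log(1-\kappa\rho^k)$ lies in $[\rho(1-\rho),\rho]$. Hence the greedy approximation of a number $z\in[0,1]$ uses each weight $O(1)$ times, and it reaches $x(W)\in[z-\eta,z]$ by index $O(\log(1/\eta))$. Its cost is at most some $\Lambda=O(\log^2(1/\eta))$, which we take to be at least $k_0+2$. Call a list \textit{cheap} if its cost is at most $\Lambda$.

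Suppose that all lists of cost at most $7\Lambda$ satisfy
\begin{equation}\label{eq:noconf}
x(W)\leq1-\eta\implies x'(W)\leq1+\eta,\qquad x(W)\geq1+\eta\implies x'(W)\geq1-\eta.
\end{equation}
We will deduce that $|\theta-\theta'|+|\lambda-\lambda'|=O(\eta)$. This is impossible when $\eta$ is a small constant multiple of $\varepsilon$, and a list violating Eq.~\eqref{eq:noconf} then gives the required conflict.

\textit{The two scales are proportional.} Choose cheap lists $H^-$ and $H^+$ with $x(H^-)\in[\frac14-2\eta,\frac14-\eta]$ and $x(H^+)\in[\frac14+\eta,\frac14+2\eta]$. Applying Eq.~\eqref{eq:noconf} to four copies of each gives $e(H^-)\leq3\eta$ and $e(H^+)\geq-3\eta$.

Call a cheap list \textit{small} if $x\leq\frac14$, and let $E$ be the maximum of $|e|$ over small lists. Take two copies of a small list $W$, and add as many copies of $H^+$ as possible while keeping $x\leq1-\eta$. There are at most three. A small list then brings the total into $[1-4\eta,1-\eta]$. By Eq.~\eqref{eq:noconf} the whole list has $e\leq5\eta$, and therefore $2e(W)\leq E+14\eta$.

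Similarly, add to two copies of $W$ as many copies of $H^-$ as possible while keeping $x\leq1+\eta$. There are at most four, and a small list brings the total into $[1+\eta,1+2\eta]$. The whole list has $e\geq-3\eta$, so $2e(W)\geq-E-15\eta$. Together these bounds give $2E\leq E+15\eta$, that is, $E\leq15\eta$.

Let $\nu=B'/B$. We have shown that $m'=m^\nu+O(\eta)$ for the weights of index $k_0,k_0+1,k_0+2$. As $\theta'=m_*'e^{-B'}$, also $\theta'=\theta^\nu+O(\eta)$.

\textit{The two scales are equal.} Put $d_k=\kappa\rho^k$ and $F(\omega)=\log(1-(1-e^\omega)^\nu)$. For the three indices above, $\log d_k'=F(\log d_k)+O(\eta)$. Both $\log d_k$ and $\log d_k'$ are arithmetic progressions. So a second difference of $F$ with spacing $|\log\rho|$ is $O(\eta)$, and $F''=O(\eta)$ at some intermediate point. Direct computation gives $F'(\omega)=1/G(e^\omega)$, where
\[
G(z)=\int_0^1\Big(\frac{1-\tau z}{1-z}\Big)^{\nu-1}d\tau,\qquad
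\frac{dG}{dz}=(\nu-1)\int_0^1\Big(\frac{1-\tau z}{1-z}\Big)^{\nu-2}\frac{1-\tau}{(1-z)^2}\,d\tau.
\]
Here $\nu$ and $z$ range over fixed compact subsets of $(0,\infty)$ and $(0,1)$. Hence $|F''|=\Omega(|\nu-1|)$, and $\nu=1+O(\eta)$. It follows that $\theta$, $d_{k_0}$ and $d_{k_0}\lambda$ differ by $O(\eta)$ between the two worlds, and then so does $\lambda$.
\end{proof}

A $\Diamond$ goal may let the agent wait for as long as it likes, and so learn the world for free. We have to avoid this. Call $\Solve(U)$ \textbf{directed} if $U$ has at most one pair at each state and none at $r$, and if from each state occurring in $U$ there is a possible walk to $r$ that uses only pairs of $U$. Call a program \textbf{tame} if, in both worlds:
\begin{itemize}
\item in every intermediate table, $v(r)>0$ and all nonzero entries are at least $\gamma^2$;
\item every $\Solve$ is directed or acts on a single state.
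\end{itemize}

\begin{lemma}\label{lem:tests}
Two kernels of the same class at distance $\varepsilon>0$ have a conflict of length $O(\log^2(2/\varepsilon))$ and gap $\Omega(\varepsilon)$. If they have the same support, it can be taken to be tame and of the form given by Lemma~\ref{lem:calibrate}.
\end{lemma}

\begin{proof}
\textit{Class $\FO$, different supports.} These pairs of kernels form a compact set. Each has a conflict by Theorem~\ref{teo:exact}, and by Lemma~\ref{lem:stable} that conflict keeps half of its gap on a neighborhood of the pair. A finite subcover gives constant length and constant gap.

\textit{Class $\FO$, equal supports.} Use the probes and weights of Theorem~\ref{teo:exact}, with $\lambda=1$ and one modification. Let $\Sigma$ contain, for each state other than $r$, the first pair of a shortest possible walk to $r$. Replace $\Solve(\states\setminus\{r\})$ by $\Zero(\states\setminus\{r\})$, $\Solve(\Sigma)$, and then $\Solve(s)$ for each $s\neq r$. The effect is the same, and $\Solve(\Sigma)$ is directed.

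Some transition $(s,c,t)$ with $t\neq s$ has probabilities differing by at least $\varepsilon/|\states|$. Take a possible admissible walk $w$ of length $O(|\states|)$ that uses $(s_*,c_*)$ and ends at $s$. The probabilities of $w$ and $wct$ are bounded away from $0$ and $1$, and their quotient is $P(t|s,c)$. So one of the two probes has $|\theta-\theta'|=\Omega(\varepsilon)$, and Lemma~\ref{lem:calibrate} applies. The probability of any walk is $1$ or at most $1-\gamma$. Thus $v(r)\geq\theta\geq\gamma$ throughout, and every nonzero entry is at least $\gamma\theta\geq\gamma^2$.

\textit{Class $\PO$.} Let $r,s,t$ be distinct states and $a\neq b$. The probe zeroes all entries except $(r,a)$ and applies $\Solve(r,b)$. Its value is $\theta=P(r|r,b)$.

Let $R_u=\Solve((\states\setminus\{r,u\})\times\{a\})$, which is directed, and write $T=v(r)$. Outside $r$, only entries of action $a$ will be nonzero. So $R_r$ makes $v\equiv T$, and for $u\neq r$ the operation $R_u$ gives
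\[
T-v(x)=h_u(x)\,(T-v(u))\qquad(x\neq r),
\]
where $h_u(x)$ is the probability of reaching $u$ before $r$ when $a$ is repeated from state $x$.

A weight of index $k$ starts with $R_r$. It continues either with $\Zero(s)$, which gives $T-v(s)=T$, or with $\Zero(t)$, $\Solve(s,a)$, which gives $T-v(s)=J(t|s,a)\,T$. It then repeats $R_s,R_t$ a total of $k$ times, and ends with $R_s$, $\Solve(r,a)$. The two values are $1-\kappa\rho^k$ and $1-\kappa\rho^k\lambda$, where
\[
\rho=h_s(t)h_t(s),\qquad\kappa=\sum_{x\neq r}J(x|r,a)h_s(x),\qquad\lambda=J(t|s,a).
\]
We have $\kappa\geq\gamma$. The numbers $\theta$, $\lambda$ and $h_u(x)$, for $x\notin\{r,u\}$, lie in $[\gamma,1-\gamma]$. This gives the bounds required by Lemma~\ref{lem:calibrate}, and also tameness.

Finally, $P(t|s,a)=(1-P(s|s,a))J(t|s,a)$, so some self-loop probability or some jump probability differs by at least $\varepsilon/2$. Choose $r,s,t,a,b$ so that it is $\theta$ or $\lambda$.
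\end{proof}

Given such a tame conflict, we define a sequential goal $\Gamma_N$ that repeats it $N$ times, to be started at $s_0$ (any fixed state in the case of $\FO$).
\begin{itemize}
\item In $\FO$, a \textit{block} is the conflict followed by $\Solve(\Sigma)$ and $\Step$. The goal $\Gamma_N$ consists of $N$ blocks.
\item In $\PO$, a block is the conflict followed by $\Step$. The goal $\Gamma_N$ consists of $N$ blocks and a final $\Zero$ of all pairs whose action is not $a$.
\end{itemize}
Blocks are tame, and the tables produced in each block are positive multiples of those produced in the first. A successful history begins the $N$ copies of the conflict at $N$ distinct times, always at $r$. We call its actions at these times its \textbf{decisions}.

The construction for $\PO$ was chosen so that observations are of no use for $\Gamma_N$. Let $M$ be the product of the values of the weights. The optimum under full observability is
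\begin{equation}\label{eq:open}
P(r|s_0,a)\,P(r|r,a)^{N-1}\max(\theta,M)^N.
\end{equation}
The success probabilities of the sequence $aaa\ldots$ obey the same rules as the tables, with $v(u)$ replaced by $Q(u,a)$. So this sequence attains Eq.~\eqref{eq:open} with $M$ in place of the maximum. The sequence $abab\ldots$ attains it with $\theta$ in place of the maximum, through the history that moves to $r$ and stays there. Hence in each world one of these two sequences is optimal, even among policies that see the state.

\begin{lemma}\label{lem:learn}
Let the tame conflict have length $L$ and gap $g$, and let $\varepsilon=\|P-P'\|$. If one policy on real histories attains a fraction $1-\delta$ of the optimum of $\Gamma_N$ in both worlds, then
\[
1-2\delta\leq e^{-gN/2}+O\big(\varepsilon\sqrt{NL^3}\big).
\]
\end{lemma}

\begin{proof}
We tilt the dynamics towards success, as in a Doob transform. Let $\chi_i$ be the remaining goal at time $i$, with $\chi_0=\Gamma_N$, and let the policy choose $a_i$ as usual. Stop if $(s_i,a_i)$ completes the goal or if $Q_{\chi_i}(s_i,a_i)=0$. Otherwise draw $s_{i+1}=u$ with probability
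\begin{equation}\label{eq:tilt}
\frac{P(u|s_i,a_i)\,v_{\chi_{i+1}}(u)}{Q_{\chi_i}(s_i,a_i)}.
\end{equation}
These numbers add up to one by the Bellman equation. Let $\mu$ and $\mu'$ be the laws of this process in the two worlds. Multiplying Eq.~\eqref{eq:tilt} along a successful history, whose last entry is $1$, and summing over such histories gives
\[
\frac{\Pr(\Gamma_N)}{v_{\Gamma_N}(s_0)}=\mathbb E_\mu\Big[\mathbf 1_{\text{success}}\prod_i\frac{Q_{\chi_i}(s_i,a_i)}{v_{\chi_i}(s_i)}\Big].
\]

Say that $a$ is the better decision in $P$, and let $D$ be the number of decisions equal to $b$. Every factor in the product is at most $1$, and a wrong decision gives a factor of at most $1-g$. Put $f=(1-g)^D$ and $f'=(1-g)^{N-D}$ on successful histories, and $f=f'=0$ on the others. Since $f+f'\leq1+e^{-gN/2}$,
\[
2(1-\delta)\leq\mathbb E_\mu f+\mathbb E_{\mu'}f'\leq1+e^{-gN/2}+d_{TV}(\mu,\mu').
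\]

It remains to bound the total variation distance. The two processes choose actions and stop by the same rules. The distribution in Eq.~\eqref{eq:tilt} does not change when the table is rescaled, so it can be computed in the first block. By Lemma~\ref{lem:stable}, its two versions have the same support and log-ratio $O(L\varepsilon)$. As $L\varepsilon=O(1)$, their relative entropy is $O(L^2\varepsilon^2)$. It is zero if the distribution is a point mass. Call the other time steps \textit{informative}.

By tameness, every nonzero probability in Eq.~\eqref{eq:tilt} is at least $\gamma^3$. We count the informative steps spent on each basic goal. A $\Zero$ takes no time and a $\Step$ takes one step. During a $\Solve$ on a single state, each informative step leaves that state with probability at least $\gamma^3$, and this ends the wait. During a directed $\Solve(U)$, the value $v$ is positive along the walks to $r$, and any pair outside $U$ ends the wait. So the wait ends within $|\states|$ steps with probability at least $\gamma^{3|\states|}$, whatever the past and the policy.

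The expected number of informative steps is therefore $O(NL)$. By the chain rule, the relative entropy of $\mu$ with respect to $\mu'$ is $O(NL^3\varepsilon^2)$. Pinsker's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:rate}]
Call a kernel of $\FO$ \textit{consistent} if $\pi$ is $\delta$-optimal for $\Psi_{n,1}$ in it. Call a kernel of $\PO$ consistent if in it, from $s_0$ and on every goal of $\Psi_{n,1}$, the agent $\bar\pi$ attains a fraction $1-\delta$ of the success probability of every sequence $aaa\ldots$ and $abab\ldots$ These sequences need no observations, so the true kernel is consistent in both cases. Let $\hat P$ be any consistent kernel, chosen in case (b) within $\varepsilon_0/2$ of the given one.

Suppose $\varepsilon=\|\hat P-P\|>0$, and take the conflict of Lemma~\ref{lem:tests}, with $L=O(\log^2(2/\varepsilon))$ and $g=\Omega(\varepsilon)$. We first note that
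\begin{equation}\label{eq:one}
n\geq L+2\implies\delta\geq g/2.
\end{equation}
In $\FO$ this is Lemma~\ref{lem:conflict}. In $\PO$, by the discussion around Eq.~\eqref{eq:open}, $\bar\pi$ attains a fraction $1-\delta$ of the fully observable optimum of $\Gamma_N$ in both worlds whenever $\Gamma_N\in\Psi_{n,1}$. For $\Gamma_1$ the only decision is taken after the history $s_0\,a\,r$, so the argument of Lemma~\ref{lem:conflict} applies.

If $\delta=0$, Eq.~\eqref{eq:one} gives $n=O(\log^2(2/\varepsilon))$, which is (a).

For (b), take $N=\lceil\frac2g\log\frac4{1-2\delta}\rceil=O(1/\varepsilon)$. In Lemma~\ref{lem:learn} the first term is then at most $(1-2\delta)/4$, and the second is $O(\sqrt\varepsilon\log^3(2/\varepsilon))$. Choose $\varepsilon_0<\gamma$ so that the second term is also at most $(1-2\delta)/4$ whenever $\varepsilon\leq\varepsilon_0$. For such $\varepsilon$ the supports are equal, and the lemma gives a contradiction if $\Gamma_N\in\Psi_{n,1}$. Hence
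\begin{equation}\label{eq:depth}
n=O(NL)=O\big(\varepsilon^{-1}\log^2(2/\varepsilon)\big),
\end{equation}
which implies Eq.~\eqref{eq:rate}.

For the main claim, take the $\varepsilon_0$ that corresponds to $\delta=\frac14$. Kernels at distance more than $\varepsilon_0$ have conflicts of bounded length and gap at least some constant $g_0\in(0,1]$. Let $\delta_0=g_0/4$. For $\delta\leq\delta_0$ and $n$ larger than a constant, Eq.~\eqref{eq:one} forces $\varepsilon\leq\varepsilon_0$, and the previous paragraph applies. For smaller $n$ the bound is trivial.

For (c), choose $N=O(1/\varepsilon)$ with $(1-g/2)^N<1-\delta$. The second part of Lemma~\ref{lem:conflict} gives Eq.~\eqref{eq:depth} again.
\end{proof}

For fixed $\delta>0$, only the logarithms in Eq.~\eqref{eq:rate} can be improved (see \cite{lu} for a related barrier). Indeed, by Lemma~\ref{lem:stable}, a deterministic memoryless agent that is optimal in $P$ stays $\delta$-optimal for $\Psi_{n,1}$ in every kernel of the class with the same support and within distance $c\delta/n$, for a small constant $c$.

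Unlike disjunctions, sequential goals can be concatenated without increasing the width. As a result, a memoryless agent does not even have to be general.

\begin{corollary}\label{cor:single}
Fix $\delta<1$ and a support. For every $\varepsilon\in(0,1]$ there is a single sequential goal, of depth $(2/\varepsilon)^{O(1)}$, such that any memoryless policy that is $\delta$-optimal for it in a world of $\FO$ with that support determines the world up to error $\varepsilon$.
\end{corollary}

\begin{proof}
Consider the conflicts of Lemma~\ref{lem:tests} for pairs with this support at distance at least $\varepsilon$. By Eq.~\eqref{eq:balance}, the order of the weights before the last one is irrelevant. So each conflict is specified by one of $O(1)$ probes and a multiset of indices with sum $O(\log^2(2/\varepsilon))$. An integer $m$ has $e^{O(\sqrt m)}$ partitions, so $(2/\varepsilon)^{O(1)}$ conflicts suffice. Each has $v(r)>0$ in all the worlds considered.

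Concatenate $N=O(1/\varepsilon)$ copies of each, as in Lemma~\ref{lem:conflict}. Every copy contributes a factor of at most $1$ to the fraction of the optimum attained. For two worlds at distance at least $\varepsilon$, the copies of their own conflict push this fraction below $1-\delta$ in one of them.
\end{proof}

\subsection{Environments that need width two}

Theorem~\ref{teo:cif} holds in every communicating world. We now show that at width one this is impossible.

\begin{theorem}\label{teo:two}
Let $\states=\{0,1\}$ and $|\actions|=2$. Fix the order, including ties, of the four numbers $P(1|s,c)\in(0,1)$. One memoryless agent is optimal for all sequential goals in all worlds with this order. In particular, one agent is optimal in all the worlds with $P(1|\cdot,\cdot)\equiv p$, $0<p<1$, and no estimator can guarantee an error below $\frac12$.
\end{theorem}

\begin{proof}
We show by induction that, after any program, the order of the four entries and the number $0$ is the same in all these worlds. Then the best actions are the same, and choosing uniformly among them is optimal everywhere.

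The claim is clear for $\Zero$. After $\Step$ the entries are $v(0)+P(1|s,c)(v(1)-v(0))$. They all equal $v(0)$ if $v(0)=v(1)$. Otherwise they are positive, and ordered like the probabilities or in reverse, according to the sign of $v(1)-v(0)$.

For $\Solve(U)$ with $U\neq\emptyset$, let $M_s$ be the largest entry at $s$ outside $U$, or $0$ if there is none. By symmetry, assume $M_1\geq M_0$. If $M_1=M_0$, all new entries equal $M_1$. The same is true if $U$ has a pair at state $0$, because the agent can wait there until it reaches state $1$. Otherwise $U$ is a single pair at state $1$, and by Eq.~\eqref{eq:single} its new entry lies strictly between $M_0$ and $M_1$. Each of the other three entries equals $M_1$ or is at most $M_0$, so the order is again determined.
\end{proof}

Having three states is not a substitute for branching.

\begin{example}\label{ex:star}
\normalfont
Let $\states=\{0,1,2\}$ and $\actions=\{1,2\}$. In the world $P_p$, with $0<p\leq1$, action $i$ leads from $0$ to $i$ with probability $p$ and otherwise stays at $0$. States $1$ and $2$ always lead to $0$. The tables of $P_1$ contain only zeros and ones. We claim that an entry equal to $1$ in $P_1$ is always a largest entry of the table in $P_p$.

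This is preserved by $\Zero$. It is preserved by $\Solve$, because a route of $P_1$ can be followed in $P_p$ by retrying the failed moves. After $\Step$, the entries in $P_p$ are $(1-p)v(0)+p\,v(i)$ at $(0,i)$ and $v(0)$ elsewhere. The claim follows by considering whether $v(0)$ is $0$ or $1$ in $P_1$.

Now let the agent choose uniformly among the actions that are best in both worlds. If the remaining goal can be achieved in $P_1$, these are the best actions of $P_1$, and a successful history of $P_1$ is also possible in $P_p$. If it cannot, they are the best actions of $P_p$. So the agent can succeed whenever the value is positive, and it is optimal for all sequential goals in both $P_p$ and $P_1$.
\end{example}

\section{Conclusion}\label{sec:conclu}

We have shown that the world model of a general agent does not come from the disjunctions in its goals. In a branching environment, following single lists of instructions optimally already determines every transition probability. At depth $n$ and small constant regret the error is within a factor $O(\log^2n)$ of the best possible, also for stochastic agents and, when all transitions are possible, under partial observability. For memoryless agents and a known support, one long goal is enough. Theorem~\ref{teo:two} shows in addition that two is the least width for which a recovery theorem holds in all communicating environments.

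The weaker hypothesis on the agent has a price. Unlike those of Theorem~\ref{teo:cif}, our constants depend on the size of the world and on $\gamma$. Our estimator may query long histories, and we make no claim about its running time. For agents with memory and $\delta_0<\delta<\frac12$ we need a coarse model to start from, because an agent may tell two distant worlds apart after a few steps. We do not know whether this can be avoided, or whether Corollary~\ref{cor:single} holds for agents with memory.

Finally, our goals are carefully engineered, and they constrain actions as well as states. It would be interesting to know which features of the dynamics are forced by sequential goals that mention only states, or only observations.

\end{document}
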